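\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Kolmogorov separation rates of Fourier-type weighted bias tests for gamma and Dickman distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ebner and Swan test the fit to a gamma or a generalised Dickman distribution with a weighted $L^2$ norm of the Fourier version of a size bias identity, using moment estimators. We determine how far the choice of the weight can improve these tests. For shape parameter $\theta$, the best separation rate in Kolmogorov distance is $n^{-2\theta/(4\theta+3)}$, which is always slower than $n^{-1/2}$. Below this rate, one sequence of smooth alternatives is undetectable for all weights, even if they depend on $n$ and on the estimated parameter. For the gamma family we assume here that the weight is not concentrated on frequencies of order $n^2$ or higher. An explicit weight with a suitable critical value attains the rate against alternatives with bounded fourth moment, locally uniformly in the parameter. For weights that do not change with $n$, the supremum of the attainable exponents drops to $\theta/(2\theta+2)$.
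\end{abstract}

\section{Introduction}

A characterisation of a distribution can usually be turned into a consistent goodness-of-fit test, see \cite{Nik}, and Stein's method supplies many such characterisations, see \cite{Ana}. Ebner and Swan \cite{ES} apply this principle to their \emph{independent additive weighted bias distributions} (IAWD). They evaluate the Stein identity on the functions $x\mapsto e^{itx}$, integrate the squared modulus against a weight $\omega(t)$, and calibrate the resulting statistic by a parametric bootstrap. This gives new tests for the gamma family and the first test for the generalised Dickman family. They obtain consistency against fixed alternatives, but no separation rate, and they choose $\omega$ so as to get explicit formulae. We ask how much can be gained by choosing it in the best possible way.

These statistics are kernel Stein discrepancies, and $\omega$ is the spectral density of the kernel. Existing results suggest that tuning the kernel should be enough for optimality. Tests with a fixed kernel are suboptimal over smoothness classes defined through that same kernel, see \cite{BLY} for the maximum mean discrepancy and \cite[Theorem 7]{HSB}, the closest earlier lower bound, for Stein discrepancies. With a bandwidth depending on $n$, however, the maximum mean discrepancy attains the minimax rate over Sobolev balls \cite{LY}. Stein tests attain that rate over restricted Sobolev balls if the target has compact support, positive density and bounded score \cite{SGG}. Other negative results concern targets with increasingly separated modes \cite{LDG} or the estimation of the discrepancy itself \cite{CR,Gog}. The theorem of \cite{Jan} shows that every test has little power in most local directions, but it does not exclude the rate $n^{-1/2}$ in Kolmogorov distance, which the Kolmogorov--Smirnov test attains.

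We show that for gamma and Dickman targets tuning is not enough, because the Stein operator degenerates at the origin. The best Kolmogorov separation rate is $n^{-2\theta/(4\theta+3)}$, where $\theta$ is the shape parameter. At the exponential and at the standard Dickman law this is $n^{-2/7}$. Unlike in \cite{BLY,HSB}, the alternatives in our lower bound do not depend on the kernel, the kernel may change with $n$, and the parameters are estimated. The bound covers the bootstrap test of \cite{ES} with every weight in the Dickman case, and with every weight that mostly charges frequencies $o(n^2)$ in the gamma case. The matching upper bound requires a bounded fourth moment and no smoothness of the alternative.

Section \ref{sec:fam} recalls the two families and constructs the alternatives. Section \ref{sec:disc} finds the critical exponent with which the discrepancy controls the Kolmogorov distance. Section \ref{sec:tests} contains the lower and upper bounds for the tests. All proofs are in the appendix.

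\section{Two families of distributions and their perturbations}\label{sec:fam}

Throughout, $\mathcal F=\{P_\vartheta:\vartheta\in\Theta\}$ is one of the two families below. In both, $X\sim P_\vartheta$ satisfies an additive size bias identity (see \cite{AGK,ES})
\begin{equation}\label{eq:stein}
\E[Xf(X)]=\E\int_0^\infty f(X+y)\,k_\vartheta(y)\dd y .
\end{equation}
We write $\zeta_\vartheta(t)=\int_0^\infty e^{ity}k_\vartheta(y)\dd y$, and $p_\vartheta$, $F_\vartheta$, $\varphi_\vartheta$ for the density, distribution function and characteristic function of $P_\vartheta$. Sample moments are denoted by $\bar x$ and $\overline{x^2}$, and $s_x^2=\overline{x^2}-\bar x^2$.

\begin{example}[Gamma and Dickman distributions]\label{ex:fam}\leavevmode
\begin{enumerate}
\item For the gamma law with shape $\theta>0$ and rate $\beta>0$ we have $\vartheta=(\theta,\beta)$, $k_\vartheta(y)=\theta e^{-\beta y}$ and $\zeta_\vartheta(t)=\theta/(\beta-it)$. The moment estimator is $\widehat\vartheta=(\bar x^2/s_x^2,\bar x/s_x^2)$.
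\item For the Dickman law with parameter $\vartheta=\theta>0$ we have $k_\vartheta=\theta\mathbf 1_{[0,1]}$ and $\zeta_\vartheta(t)=\theta(e^{it}-1)/(it)$. The moment estimator is $\widehat\vartheta=\bar x$.
\end{enumerate}
\end{example}

We call $\theta$ the shape in both cases. The letter $C$ denotes positive constants which may change from line to line and are uniform over compact subsets of $\Theta$. We use the following properties.
\begin{enumerate}
\item[(P1)] $0\le k_\vartheta\le\theta$, the function $\zeta_\vartheta(t)$ is smooth in $(\vartheta,t)$, $|\zeta_\vartheta'(t)|\le C$, and $|\zeta_\vartheta(t)|+|\nabla_\vartheta\zeta_\vartheta(t)|\le C/(1+|t|)$.
\item[(P2)] $\varphi_\vartheta'=i\zeta_\vartheta\varphi_\vartheta$ and $C^{-1}\le(1+|t|)^{\theta}|\varphi_\vartheta(t)|\le C$.
\item[(P3)] $p_\vartheta(x)\propto x^{\theta-1}e^{-\beta x}$ on $(0,1]$, with $\beta=0$ in the Dickman case, and $p_\vartheta(x)\le Ce^{-x/C}$ for $x\ge1$.
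\end{enumerate}
For the gamma law these are immediate. For the Dickman law, (P2) follows from $\log|\varphi_\vartheta(t)|=-\theta\int_0^{|t|}(1-\cos u)u^{-1}\dd u$. Property (P3) follows from the finiteness of exponential moments and from $xp_\vartheta(x)=\theta(F_\vartheta(x)-F_\vartheta(x-1))$, which restates \eqref{eq:stein}.

Let $d_K$ be the Kolmogorov distance and $d_K(P,\mathcal F)=\inf_\vartheta d_K(P,P_\vartheta)$. Fix $\vartheta_0\in\Theta$ with shape $\theta$ and write $P_0=P_{\vartheta_0}$.

\begin{example}[Perturbation near the origin]\label{ex:alt}
Let $g$ be the ninth derivative of a non-zero smooth function with compact support in $(1,2)$, scaled so that $|g|\le1$. For $0<h\le1/2$, let $Q_0$ and $Q_1$ be the laws on $[h,2h]$ with densities $1/h$ and $(1+g(x/h))/h$. Put
\[
P_{h,\varepsilon}=P_0+\varepsilon(Q_1-Q_0).
\]
\end{example}

\begin{lemma}\label{lem:alt}
There is $C$ such that, for $0<\varepsilon\le h^\theta/C$, we have $\varepsilon Q_0\le P_0$, and $P_{h,\varepsilon}$ is a probability law with the same first eight moments as $P_0$. Moreover
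\[
\sup\Big|\frac{\mathrm dP_{h,\varepsilon}}{\mathrm dP_0}-1\Big|\le C\varepsilon h^{-\theta}
\qquad\text{and}\qquad d_K(P_{h,\varepsilon},\mathcal F)\ge\varepsilon/C .
\]
\end{lemma}

\section{Stability of the discrepancy measure}\label{sec:disc}

A \emph{weight} is a non-negative integrable function on $\R$ with positive integral. Let $\xi_\vartheta(x)$ be the function $t\mapsto(x-\zeta_\vartheta(t))e^{itx}$. For $X\sim P$ with finite mean, the discrepancy of \cite{ES} is
\[
T_\omega(P,\vartheta)=\int_{-\infty}^\infty|D_t(P,\vartheta)|^2\omega(t)\dd t,\qquad D_t(P,\vartheta)=\E[\xi_\vartheta(X)(t)].
\]
For strictly positive $\omega$ it vanishes only at $P=P_\vartheta$, see \cite[Lemma 1]{ES}. We need a quantitative version of this fact.

\begin{proposition}\label{prop:smooth}
Let $P$ have finite mean, $0<h\le1$, $M=h^{-1-\theta}$ and $\ell(t)=1+\log_+(1/t)$. Then
\[
d_K(P,P_\vartheta)\le Ch^\theta+C\int_0^\infty|D_t(P,\vartheta)|\,\frac{\ell(t)}{1+ht}\,e^{-t^2/(2M^2)}\dd t .
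\]
\end{proposition}

The proof starts from the Stein--Tikhomirov formula in the form given in \cite{AMPS}, and treats the interval $[0,2h]$ as in \cite[Lemma 3.2]{BS}. The factor $1/(1+ht)$ comes from keeping the oscillation in the inversion integral.

\begin{proposition}\label{prop:stab}\leavevmode
\begin{enumerate}
\item[(a)] Let $0<\kappa\le1$ and $\omega_\kappa(t)=(1+t^2)^{-(1+\kappa)/2}$. For every $P$ with finite mean,
\[
d_K(P,P_\vartheta)\le C_\kappa\,T_{\omega_\kappa}(P,\vartheta)^{\frac{\theta}{(2+\kappa)(\theta+1)}} .
\]
\item[(b)] For every weight $\omega$ and every $\vartheta$ there are laws $P$, with all moments finite, for which the ratio $d_K(P,P_\vartheta)/T_\omega(P,\vartheta)^{\theta/(2\theta+2)}$ is arbitrarily large.
\end{enumerate}
\end{proposition}

\begin{remark}
Mass near the origin is known to affect Kolmogorov bounds for these targets. See the phase transition at $\theta=1$ in Dickman approximation \cite{BS}, and the example in \cite{BRSS} which limits the exponent relating the Kolmogorov and Wasserstein distances to a gamma law.
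\end{remark}

\section{Separation rates of the goodness-of-fit tests}\label{sec:tests}

\subsection{The test statistics}

Given an iid sample $x_1,\dots,x_n$ from $P$, the hypothesis $H_0:P\in\mathcal F$ is tested in \cite{ES} with
\[
\widehat T^n_\omega=\int_{-\infty}^\infty|\widehat D^n_t|^2\omega(t)\dd t,\qquad
\widehat D^n_t=\frac1{\sqrt n}\sum_{j=1}^n\xi_{\widehat\vartheta}(x_j)(t).
\]
By convention, we reject if $\widehat\vartheta$ is not a well-defined element of $\Theta$.

\begin{definition}[IAWD tests]
An \emph{IAWD test} is a rule $\phi=\mathbf 1\{\widehat T^n_\omega>c\}$ in which the weight $\omega$ and the critical value $c$ are measurable functions of $(\bar x,\overline{x^2})$ and of auxiliary randomness independent of the sample. For $R\ge1$, let $\mathcal T_n(R)$ be the class of IAWD tests whose weight always satisfies
\begin{equation}\label{eq:R}
\int_{|t|>R}\omega(t)\dd t\le\int_{|t|\le R}(1\wedge t^4)\,\omega(t)\dd t .
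\end{equation}
For the Dickman family, let $\mathcal T_n^{\rm Dick}$ be the class of IAWD tests in which $\omega$ and $c$ depend on the sample only through $\widehat\vartheta=\bar x$. In this class the weight is unrestricted.
\end{definition}

A parametric bootstrap quantile is a function of $\widehat\vartheta$ and of the simulation seed, so it is an allowed critical value. The weight may also be learned from an independent sample of any size.

\begin{example}[Weights]
Every fixed weight satisfies \eqref{eq:R} for some constant $R$. The weights $t^2e^{-\gamma t^2/2}$ and $(\widehat\beta^2+t^2)e^{-\gamma t^2/2}$ of \cite{ES} satisfy it with $R=C(1\vee\gamma^{-1/2})$. For them, the condition $R_n=o(n^2)$ below allows every tuning sequence with $n^4\gamma_n\to\infty$.
\end{example}

\subsection{The lower bound}

\begin{theorem}[undetectable alternatives]\label{thm:lower}
Let $P_0$ be a gamma or Dickman law with shape $\theta$, and let $\mathcal F$ be its family.
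\begin{enumerate}
\item[(a)] Let $\delta_n=o(n^{-2\theta/(4\theta+3)})$. For large $n$ there are laws $P_n$ with $d_K(P_n,\mathcal F)\ge\delta_n$, with the same first eight moments as $P_0$ and with $\sup|\mathrm dP_n/\mathrm dP_0-1|\to0$, such that
\begin{equation}\label{eq:lower}
\sup_{\phi\in\mathcal T_n}\big|\E_{P_n}\phi-\E_{P_0}\phi\big|\longrightarrow0 .
\end{equation}
This holds for $\mathcal T_n=\mathcal T_n(R_n)$ whenever $R_n=o(n^2)$ and, in the Dickman case, also for $\mathcal T_n=\mathcal T_n^{\rm Dick}$.
\item[(b)] For $\mathcal T_n=\mathcal T_n(R)$ with $R$ fixed, the same conclusion holds under the weaker assumption $\delta_n=o(n^{-\theta/(2\theta+2)})$.
\end{enumerate}
\end{theorem}

The alternatives are those of Example \ref{ex:alt}. If $\sqrt n\,\delta_n\to\infty$, they are easy to detect by other means. By the Dvoretzky--Kiefer--Wolfowitz inequality, rejecting when the empirical law is at Kolmogorov distance more than $\delta_n/2$ from $\mathcal F$ makes both error probabilities vanish.

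\begin{remark}
The exponent has a short heuristic explanation. A mass $\delta$ fits into $[h,2h]$ when $h^\theta\approx\delta$. The factor $X$ in \eqref{eq:stein} damps it by $h$, so $|D_t|\approx\delta h$ on a band of length $1/h$. Let $[\omega]$ be the Euclidean norm of the sequence of masses which $\omega$ gives to unit intervals. By the Cauchy--Schwarz inequality the statistic is shifted by at most about $n\delta^2h^{3/2}[\omega]$, while it fluctuates on the scale $[\omega]$. Detection thus needs $n\gtrsim\delta^{-2-3/(2\theta)}$. The main work in the proof is to establish these fluctuations uniformly in $\omega$, and relative to a critical value which depends on the data.
\end{remark}

\subsection{An optimal weight}

Let $\vartheta(P)$ be the population version of the moment estimator. Given a compact $\Theta_0\subset\Theta$ and $K<\infty$, let $\mathcal P$ be the set of laws $P$ on $[0,\infty)$ with $\vartheta(P)\in\Theta_0$ and fourth moment at most $K$. Define
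\begin{equation}\label{eq:star}
h_\theta=n^{-2/(4\theta+3)},\qquad
\omega^\star_\theta(t)=\frac{1}{(1+h_\theta^2t^2)^{1/3}\,(1+h_\theta^{2\theta+2}t^2)} .
\end{equation}

\begin{theorem}[matching upper bounds]\label{thm:upper}
Let $0<\alpha<1$, and for $P\in\mathcal P$ let $\theta$ be the shape of $\vartheta(P)$.
\begin{enumerate}
\item[(a)] There are $K_1,K_2$, depending only on $\alpha$ and $\mathcal P$, such that the following holds for all large $n$. The test with weight $\widehat\omega=\omega^\star_{\widehat\theta}$ which rejects when
\[
\widehat T^n_{\widehat\omega}>\overline{x^2}\int\widehat\omega(t)\dd t+K_1h_{\widehat\theta}^{-1/2}
\]
belongs to $\mathcal T_n(n)$. It rejects with probability at most $\alpha$ for every $P\in\mathcal P\cap\mathcal F$, and at least $1-\alpha$ for every $P\in\mathcal P$ with $d_K(P,\mathcal F)\ge K_2\,n^{-2\theta/(4\theta+3)}$.
\item[(b)] For $0<\kappa\le1$, the test which rejects when $\widehat T^n_{\omega_\kappa}>K_1$ satisfies the same two error bounds at separation $K_2\,n^{-\theta/((2+\kappa)(\theta+1))}$, with $K_1,K_2$ now also depending on $\kappa$.
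\end{enumerate}
\end{theorem}

The alternatives of Theorem \ref{thm:lower} lie in $\mathcal P$ whenever $P_0$ does, since they have the same first four moments. Hence parts (a) of the two theorems give the exact order of the best separation rate. Parts (b) show that $\theta/(2\theta+2)$ is the supremum of the exponents attainable with a fixed weight.

\begin{example}[Example \ref{ex:fam} continued]
For the gamma shapes simulated in \cite{ES}, the exponents $e$ in the rate $n^{-e}$ are as follows.
\begin{center}\upshape
\begin{tabular}{lccccc}
$\theta$ & $1/4$ & $1/2$ & $1$ & $5$ & $10$\\\hline
fixed weights (supremum) & $1/10$ & $1/6$ & $1/4$ & $5/12$ & $5/11$\\
weights depending on $n$ & $1/8$ & $1/5$ & $2/7$ & $10/23$ & $20/43$\\
Kolmogorov--Smirnov & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $1/2$
\end{tabular}
\end{center}
\end{example}

\begin{remark}
The critical values in Theorem \ref{thm:upper} come from moment bounds. We do not prove that the bootstrap is valid for the weight \eqref{eq:star}. We also make no claim about gamma tests which violate \eqref{eq:R} for every $R_n=o(n^2)$, or about the Laplace statistic and the Poisson and compound Poisson families of \cite{ES}.
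\end{remark}

\appendix

\section{Proofs and auxiliary results}

\subsection{The alternatives and the discrepancy}

\begin{proof}[Proof of Lemma \ref{lem:alt}]
By (P3), $p_{\vartheta_0}\ge h^{\theta-1}/C$ on $[h,2h]$, and integration by parts gives $\int x^rg(x)\dd x=0$ for $0\le r\le8$. This proves everything except the last inequality.

Being orthogonal to all polynomials of degree at most eight, $g$ changes sign at least nine times. Fix disjoint intervals $I_1<\dots<I_{10}$ in $(1,2)$ on which its signs strictly alternate. For any $\vartheta$, the function $\log(p_\vartheta/p_{\vartheta_0})$ is a linear combination of $1$, $x$ and $\log x$ on $(0,1)$. It therefore has at most two zeros there or vanishes identically. So it keeps one sign on $hI_{2j-1}\cup hI_{2j}$ for some $j\le5$. On one of these two intervals, $P_{h,\varepsilon}-P_0$ and $P_0-P_\vartheta$ have the same weak sign. Thus $2d_K(P_{h,\varepsilon},P_\vartheta)\ge\varepsilon\min_j|\int_{I_j}g|$.
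\end{proof}

For later use, put
\[
\mu_t=\int\xi_\vartheta(x)(t)\,(Q_1-Q_0)(\mathrm dx)=h\int ve^{ithv}g(v)\dd v-\zeta_\vartheta(t)\int e^{ithv}g(v)\dd v .
\]
The first integral on the right has modulus at most $C/(1+h|t|)$, as $g$ is smooth. The second has modulus at most $Ch|t|/(1+h|t|)$, as $\int g=0$. By (P1),
\begin{equation}\label{eq:mu}
|\mu_t|\le\frac{Ch}{1+h|t|} .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Let $I$ be the integral in the statement, and let $F$ and $\varphi$ be the distribution function and characteristic function of $P$. Since $iD_t=\varphi'(t)-i\zeta_\vartheta(t)\varphi(t)$, (P2) gives
\[
\varphi(t)-\varphi_\vartheta(t)=i\varphi_\vartheta(t)\int_0^t\frac{D_s}{\varphi_\vartheta(s)}\dd s .
\]
Let $\widetilde F$ and $\widetilde F_\vartheta$ be the distribution functions after adding $N/M$, with $N$ an independent standard normal variable. Put $q(t)=e^{-t^2/(2M^2)}/t$. By Fourier inversion and Fubini's theorem,
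\[
|\widetilde F(z)-\widetilde F_\vartheta(z)|\le\frac1\pi\int_0^\infty\frac{|D_s|}{|\varphi_\vartheta(s)|}\Big|\int_s^\infty e^{-itz}\varphi_\vartheta(t)q(t)\dd t\Big|\dd s .
\]
By (P2), the inner modulus is at most $C(1+s)^{-\theta}\ell(s)e^{-s^2/(2M^2)}$. Since $-q'(t)\ge q(t)/t$, we also have $|(\varphi_\vartheta q)'(t)|\le-C(1+t)^{-\theta}q'(t)$. For $z>0$, integration by parts then bounds the same modulus by $C(1+s)^{-\theta}q(s)/z$. As $\min\{\ell(s),1/(sz)\}\le2\ell(s)/(1+sz)$, we obtain
\[
|\widetilde F(z)-\widetilde F_\vartheta(z)|\le CI\qquad\text{for }z\ge h .
\]

Put $r=h^{1\vee\theta}\le h$. Then $Mr=h^{-(1\wedge\theta)}$, so $\PP(|N|>Mr)\le Ch^\theta$. By (P3), an interval of length $2r$ has $P_\vartheta$-mass at most $Cr^{1\wedge\theta}=Ch^\theta$. For $z\ge2h$ it follows that
\[
F(z)\le\widetilde F(z+r)+Ch^\theta\le F_\vartheta(z+2r)+CI+Ch^\theta\le F_\vartheta(z)+CI+Ch^\theta .
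\]
The lower bound follows in the same way from the point $z-r\ge h$. For $z<2h$, both $F(z)$ and $F_\vartheta(z)$ lie between $0$ and $F(2h)\vee F_\vartheta(2h)\le CI+Ch^\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
(a) Write $T=T_{\omega_\kappa}(P,\vartheta)$. By the Cauchy--Schwarz inequality and $1+ht\ge h(1+t)$,
\[
I^2\le Th^{-2}\int_0^\infty\ell(t)^2(1+t)^{\kappa-1}e^{-t^2/M^2}\dd t\le C_\kappa Th^{-2}M^\kappa .
\]
If $0<T\le1$, choose $h$ with $h^{(2+\kappa)(\theta+1)}=T$, so that $I\le C_\kappa h^\theta$. If $T=0$ let $h\to0$. The case $T>1$ is trivial.

(b) Take $\vartheta_0=\vartheta$ and $P=P_{h,\varepsilon}$ with $\varepsilon=h^\theta/C$. Then $D_t=\varepsilon\mu_t$. The ratio $\mu_t/h$ is bounded by \eqref{eq:mu}, and it tends to zero pointwise as $h\to0$ because $\int g=\int vg=0$. By dominated convergence $T_\omega(P,\vartheta)=o(h^{2\theta+2})$, whereas $d_K(P,P_\vartheta)\ge h^\theta/C$.
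\end{proof}

\subsection{Two lemmas on quadratic statistics}

For an integrable $w\ge0$ we regard the complex-valued functions in $L^2(w)$ as a real Hilbert space, with $\langle f,f'\rangle_w=\mathrm{Re}\int f\overline{f'}w$ and norm $\|\cdot\|_w$. We set
\[
[w]^2=\sum_{j\in\mathbb Z}\Big(\int_j^{j+1}w\Big)^2,\qquad \Psi(r)=\int\cos(tr)w(t)\dd t,\qquad H(x,y)=\langle\xi_\vartheta(x),\xi_\vartheta(y)\rangle_w .
\]

\begin{lemma}\label{lem:kernel}
For $x,y\ge0$ and $0<h\le1$, with constants independent of $w$:
\begin{enumerate}
\item[(i)] $\int(1+|t|)^{-1}w\le C[w]$ and $\int(1+h|t|)^{-2}w\le Ch^{-1/2}[w]$;
\item[(ii)] $|H(x,y)-xy\Psi(x-y)|\le C(1+x+y)[w]$;
\item[(iii)] $\int H(x,y)^2P_0(\mathrm dx)\le C(1+y^2)[w]^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the Cauchy--Schwarz inequality over unit intervals. Part (ii) follows by expanding $H$ and using (P1) and (i). For any $r_0\in\R$,
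\[
\int\Psi(r)^2e^{-(r-r_0)^2/2}\dd r\le\sqrt{2\pi}\iint e^{-(s-t)^2/2}w(s)w(t)\dd s\dd t\le C[w]^2 .
\]
So the integral of $\Psi^2$ over any unit interval is at most $C[w]^2$. Since $x^2p_{\vartheta_0}(x)\le Ce^{-x/C}$, (iii) follows from (ii).
\end{proof}

\begin{lemma}\label{lem:bil}
Let $(A_j,B_j)$, $j\le n$, be iid pairs of square integrable elements of a real separable Hilbert space, with means $(a,b)$. Put $\tau_A^2=\E\langle A_1,A_2\rangle^2$ and $\tau_B^2=\E\langle B_1,B_2\rangle^2$. For every set $\mathcal S$ of pairs $(j,l)$ with $j\ne l$,
\[
\Big\|\frac1n\sum_{(j,l)\in\mathcal S}\big(\langle A_j,B_l\rangle-\langle a,b\rangle\big)\Big\|_{L^2(\PP)}
\le\|b\|\sqrt{n\tau_A}+\|a\|\sqrt{n\tau_B}+\sqrt{2\tau_A\tau_B}.
\]
\end{lemma}

\begin{proof}
The number $\tau_A$ is the Hilbert--Schmidt norm of $\E[A_1\otimes A_1]$, and likewise for $B$. Hence $\E\langle A_1,b\rangle^2\le\tau_A\|b\|^2$ and $\E\langle A_1,B_2\rangle^2\le\tau_A\tau_B$. Centring does not increase these second moments. Following Hoeffding, split each summand as
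\[
\langle A_j-a,b\rangle+\langle a,B_l-b\rangle+\langle A_j-a,B_l-b\rangle .
\]
The first two parts give sums of independent centred variables with coefficients at most one. Terms of the third kind are orthogonal unless they have the same unordered pair of indices. This yields the three terms of the bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We use Prohorov's theorem \cite[Theorem 2.2]{BC}: standardised sums of iid random vectors with finite non-singular covariance converge to the Gaussian law in total variation, provided some partial sum has an absolutely continuous component. It applies to $(V,V^2,\dots,V^d)$ whenever $V$ has a density. Indeed, the sum of $d$ copies then has a density, because the Jacobian of the power sums is a multiple of the Vandermonde determinant.

\paragraph{Reductions.}
Take $h=n^{-2/(4\theta+3)}$ in case (a) and $h=n^{-1/(2\theta+2)}$ in case (b). With $C$ from Lemma \ref{lem:alt}, let $\varepsilon=C\delta_n\vee n^{-1/2}$ and $P_n=P_{h,\varepsilon}$. Then $\varepsilon=o(h^\theta)$, so $P_n$ has the stated properties. Moreover $n\varepsilon\to\infty$, and
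\begin{equation}\label{eq:small}
n\varepsilon^2h^{3/2}\to0\ \text{ in case (a)},\qquad n\varepsilon^2h^2\to0\ \text{ in both cases}.
\end{equation}

By conditioning on the auxiliary randomness and choosing near-maximisers in \eqref{eq:lower}, it suffices to treat an arbitrary sequence of non-randomised tests. Since $|\widehat D^n_t|$ is even in $t$, we may assume that $\omega$ is even. Put
\[
\widetilde\omega(t)=(1\wedge t^4)\,\omega(t),\qquad w=\omega\mathbf 1_{\{|t|>1\}},\qquad W=\int w .
\]
After dividing $\omega$ and $c$ by $[\widetilde\omega]$ we have $[\widetilde\omega]=1$. Then $[w]\le1$ and $\int_{-1}^1t^4\omega\le2$. Under \eqref{eq:R},
\begin{equation}\label{eq:W}
W\le2\int_{-R}^R\widetilde\omega\le4\sqrt R .
\end{equation}

We shall couple a sample $X$ from $P_0$ with a sample $X'$ from $P_n$ so that, with probability tending to one, they produce the same $\widehat\vartheta$, $\omega$ and $c$. We then show that
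\begin{gather}
\widehat T^n_\omega(X')-\widehat T^n_\omega(X)\to0\quad\text{in probability},\label{eq:close}\\
\PP\big(|\widehat T^n_\omega(X)-c|\le r_n\big)\to0\quad\text{for every sequence }r_n\to0.\label{eq:anti}
\end{gather}
If $r_n\to0$ slowly enough, these facts show that the decisions on $X$ and $X'$ agree with probability tending to one, which is \eqref{eq:lower}.

\paragraph{Step 1: a coupling with equal sample moments.}
Write $P_0=(1-\varepsilon)Q+\varepsilon Q_0$ with $Q$ a probability law, so that $P_n=(1-\varepsilon)Q+\varepsilon Q_1$. Mark each index independently with probability $\varepsilon$, and let $J$ be the marked set. For $j\notin J$ let $X_j=X_j'=X_j''\sim Q$, independently.

After rescaling by $1/h$, the laws $Q_0$ and $Q_1$ do not depend on $n$ and share eight moments. So $(V,\dots,V^4)$ has the same mean and covariance under both. By Prohorov's theorem, given $J$ we can couple an iid $Q_0$-sample $(X_j)_{j\in J}$ with an iid $Q_1$-sample $(X'_j)_{j\in J}$ so that their first four power sums agree with probability tending to one as $|J|\to\infty$. Since $n\varepsilon\to\infty$, the event
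\[
\mathcal E=\Big\{\sum_jX_j^r=\sum_j(X_j')^r\ \text{ for }r=1,\dots,4\Big\}
\]
has probability tending to one. Finally, given $J$, let $(X''_j)_{j\in J}$ be a further independent $Q_0$-sample. The pairs $(X_j,X_j'')$, $j\le n$, are iid, and so are the pairs $(X'_j,X_j'')$.

\paragraph{Step 2: freezing the sample moments.}
Let $X^\circ$ be $X$ or $X'$, and let $Z$ be $\sqrt n$ times the centred vector of its first two sample moments. The centring is the same in both cases, $Z$ is tight, and $\widehat\vartheta,\omega,c$ are functions of $Z$. Let $I_n\subset\{1,\dots,n\}$ be deterministic with $|I_n|\ge n/4$. Let $\mathcal G_n$ be a $\sigma$-field which is independent of $(X^\circ_j)_{j\in I_n}$ and makes the other $X_j^\circ$ measurable. For jointly measurable events $E_n(z)\in\mathcal G_n$ we claim that
\begin{equation}\label{eq:freeze}
\PP(E_n(z))\to0\ \text{ for each }z\in\R^2\quad\Longrightarrow\quad\PP(E_n(Z))\to0 .
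\end{equation}
Indeed, the contribution of $I_n$ to $Z$ is independent of $\mathcal G_n$. Its law is within $o(1)$ in total variation of a Gaussian law with density at most $C$. For $X$ this is Prohorov's theorem, and for $X'$ it follows by also applying Step 1 to a sample of size $|I_n|$. Hence, for every $L$,
\[
\PP(E_n(Z),|Z|\le L)\le o(1)+C\int_{|z|\le L}\PP(E_n(z))\dd z\to0 ,
\]
and tightness gives \eqref{eq:freeze}. When $Z$ is replaced by a fixed $z$, the weight becomes deterministic and $\widehat\vartheta$ becomes a deterministic $\vartheta=\vartheta_0+O(n^{-1/2})$. In such computations constants may depend on $z$.

\paragraph{Step 3: proof of \eqref{eq:close}.}
We may assume that $\widehat\vartheta$ lies in a compact neighbourhood of $\vartheta_0$. With $H$ built from $w$ and $\widehat\vartheta$,
\begin{equation}\label{eq:split}
\widehat T^n_\omega(x)=\int_{-1}^1|\widehat D^n_t|^2\omega(t)\dd t+\frac1n\sum_jH(x_j,x_j)+U(x),\qquad U(x)=\frac1n\sum_{j\ne l}H(x_j,x_l).
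\end{equation}
We compare the three terms for $X$ and $X'$ on the event $\mathcal E$.

\emph{Low frequencies.} For any $\vartheta$,
\begin{equation}\label{eq:plug}
\widehat D^n_t=\frac1{\sqrt n}\sum_j\xi_{\vartheta}(x_j)(t)-\sqrt n\big(\zeta_{\widehat\vartheta}(t)-\zeta_{\vartheta}(t)\big)\frac1n\sum_je^{itx_j}.
\end{equation}
Take $x=X$ and $\vartheta=\vartheta_0$. Each $t$-derivative of the first term is centred, with variance bounded on $[-1,1]$. Using $\sup_{[-1,1]}|f|\le\int_{-1}^1(|f|+|f'|)$ for this term, and (P1) for the second, we get
\begin{equation}\label{eq:deriv}
\max_{0\le r\le4}\ \sup_{|t|\le1}|\partial_t^r\widehat D^n_t(X)|=O_\PP(1).
\end{equation}
For $|t|\le1$ and $0\le x\le1$, the function $\xi_{\widehat\vartheta}(x)(t)$ is a polynomial of degree at most four in $x$, up to an error $Ct^4x^5$. On $\mathcal E$ the polynomial parts cancel, so
\[
|\widehat D^n_t(X')-\widehat D^n_t(X)|\le Ct^4|J|h^5/\sqrt n .
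\]
Here $|J|h^5/\sqrt n=O_\PP(\sqrt n\,\varepsilon h^5)=o_\PP(1)$ by \eqref{eq:small}. By \eqref{eq:deriv} and $\int_{-1}^1t^4\omega\le2$, the first terms in \eqref{eq:split} differ by $o_\PP(1)$.

\emph{Diagonal terms.} By Lemma \ref{lem:kernel}(ii), $H(x,x)=Wx^2+O(1+x)$. On $\mathcal E$ the second terms therefore differ by $O(|J|/n)=o_\PP(1)$.

\emph{Off-diagonal terms.} For $X^\circ\in\{X,X'\}$, build $H$ from the sample moments of $X^\circ$. It suffices to show that $U(X^\circ)-U(X'')=o_\PP(1)$, because on $\mathcal E$ both choices give the same $U(X'')$. Fix $z$, and put
\[
A_j=\xi_\vartheta(X^\circ_j)-\xi_\vartheta(X_j''),\qquad B_j=\xi_\vartheta(X^\circ_j)+\xi_\vartheta(X_j'').
\]
By symmetry, $U(X^\circ)-U(X'')=n^{-1}\sum_{j\ne l}\langle A_j,B_l\rangle_w$. The mean $a$ of $A_j$ is $0$ or $\varepsilon\mu$. By \eqref{eq:mu} and Lemma \ref{lem:kernel}(i),
\[
n\|a\|_w^2\le Cn\varepsilon^2h^2\min\{h^{-1/2},W\}\to0 .
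\]
The convergence follows from \eqref{eq:small}, together with \eqref{eq:W} in case (b). The mean of $B_j$ is $b=a+2(\zeta_{\vartheta_0}-\zeta_\vartheta)\varphi_{\vartheta_0}$, so $n\|b\|_w^2\le C$ by (P1) and Lemma \ref{lem:kernel}(i). Next, $A_j=0$ unless $j$ is marked, and $\varepsilon Q_0,\varepsilon Q_1\le2P_0$. Lemma \ref{lem:kernel}(iii) gives
\[
\tau_A^2\le16\,\varepsilon^2\max_{r,s\in\{0,1\}}\iint H^2\dd Q_r\dd Q_s\le C\varepsilon\to0 .
\]
It also gives $\tau_B\le C$, as $P_n\le2P_0$. By Lemma \ref{lem:bil}, $n^{-1}\sum_{\mathcal S}\langle A_j,B_l\rangle_w\to0$ in $L^2$ for any deterministic sets $\mathcal S$ of off-diagonal pairs.

Now divide the indices into three nearly equal groups. This splits the double sum into nine parts, each of which avoids one group. Applying \eqref{eq:freeze} to each part replaces $z$ by $Z$ and proves \eqref{eq:close}.

\paragraph{Step 4: proof of \eqref{eq:anti} when $W$ is not too large.}
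Put $W_n=n^{3/4}$ for the class $\mathcal T_n^{\rm Dick}$. Otherwise put $W_n=4\sqrt{R_n}$, where $R_n=R$ in case (b). Thus $W_n=o(n)$. In this step we work on the event $\{W\le W_n\}$. The idea is that reflecting three observations about their mean changes neither their sum nor their sum of squares, and so leaves $\widehat\vartheta$, $\omega$ and $c$ unchanged.

Let $u$ be uniform on $[1/2,3/4]$, let $v$ be uniform on the disc $\{v\in\R^3:v_1+v_2+v_3=0,\ |v|\le1/4\}$, and let $s$ be a uniform sign, all independent. The triple $(u+sv_j)_{j\le3}$ has a bounded density supported in $[1/4,1]^3$. By (P3), its law is a mixture component of $P_0^{\otimes3}$ with a fixed positive proportion. We generate the consecutive triples of $X$ from this mixture and call a triple \emph{active} if it comes from that component. An active triple contributes to $\sqrt n\,\widehat D^n_t$ a term free of $s$ plus $s\eta_t$, where
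\[
\eta_t=e^{itu}\Big(i\big(u-\zeta_{\widehat\vartheta}(t)\big)\sum_{j=1}^3\sin(tv_j)+\sum_{j=1}^3v_j\cos(tv_j)\Big).
\]
Inactive triples are given a dummy sign and $\eta=0$.

We use the decoupling inequality of \cite{CTV}, which follows from two applications of the Cauchy--Schwarz inequality. For independent $S_1,S_2$ with independent copies $S_1',S_2'$, it bounds $\PP(E(S_1,S_2))^4$ by the probability that the event $E$ holds at all four pairs in $\{S_1,S_1'\}\times\{S_2,S_2'\}$. Let $m=\lfloor n/9\rfloor$. Let $S_1$ and $S_2$ be the signs of the first and of the next $m$ triples, and condition on everything else, which fixes $Z$. With $\eta^{(j)}$ the function of the $j$th triple, define
\[
Y_j=\tfrac12(s_j-s_j')\eta^{(j)},\qquad V=\frac1{\sqrt m}\sum_{j=1}^mY_j,\qquad V'=\frac1{\sqrt m}\sum_{j=m+1}^{2m}Y_j .
\]
The alternating sum of the four values of $\widehat T^n_\omega-c$ is $(8m/n)\langle V,V'\rangle_\omega$. With Jensen's inequality we obtain, for large $n$,
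\begin{equation}\label{eq:dec}
\PP\big(|\widehat T^n_\omega(X)-c|\le r_n,\ W\le W_n\big)^4\le\PP\big(|\langle V,V'\rangle_\omega|\le5r_n,\ W\le W_n\big).
\end{equation}
Apart from $Z$, the last event involves only the first $2m$ triples, that is, at most $2n/3$ observations. By \eqref{eq:freeze} we may fix $z$, and we need only consider those $n$ for which $W\le W_n$. The $Y_j$ are then iid and symmetric. We claim that
\begin{equation}\label{eq:three}
|\langle Y_1,Y_2\rangle_\omega|\le C(1+W),\qquad
\E\big[\langle Y_1,Y_2\rangle_\omega^2\mid Y_1\big]\le C,\qquad
\E\langle Y_1,Y_2\rangle_\omega^2\ge C^{-1}.
\end{equation}

Each $Y_j$ equals $\pm\eta$, for the function $\eta$ of an active triple, with a fixed positive probability, and vanishes otherwise. So it suffices to prove \eqref{eq:three} for independent copies $\eta,\eta'$. Write
\[
\widetilde\eta_t=\frac{\eta_t}{1\wedge t^2}=e^{itu}\big(i(u-\zeta_\vartheta(t))a_t+b_t\big),\qquad
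a_t=\frac{\sum_j\sin(tv_j)}{1\wedge t^2},\quad b_t=\frac{\sum_jv_j\cos(tv_j)}{1\wedge t^2}.
\]
As $\sum_jv_j=0$, the functions $a$, $b$ and $\widetilde\eta$ are bounded and Lipschitz on $\R$, uniformly in $(u,v)$. This gives the first bound, and shows that the range $|t|\le1$ contributes $O(1)$ to $\langle\eta,\eta'\rangle_\omega$. The remaining part is a fixed linear combination of the terms $H(u\pm v_j,u'\pm v_l')$. Since $u'\pm v'_l$ has density at most $Cp_{\vartheta_0}$, the second bound follows from Lemma \ref{lem:kernel}(iii).

For the third bound, put $\Sigma(t,t')=\E[\widetilde\eta_t\overline{\widetilde\eta_{t'}}]$. Then
\[
\Sigma(t,t)=\mathrm{Var}(u)\,\E a_t^2+\E\big|i(\E u-\zeta_\vartheta(t))a_t+b_t\big|^2\ge C^{-1}\E[a_t^2+b_t^2].
\]
The last expectation is continuous in $t$. It is positive at $0$, since $b_0=-\frac32v_1v_2v_3$. It is positive elsewhere, since $\sum_j\sin(tv_j)=-4\prod_j\sin(tv_j/2)$. Also $\E a_t^2\to3/2$ as $|t|\to\infty$ by the Riemann--Lebesgue lemma. Hence $\Sigma(t,t)\ge C^{-1}$ on $\R$. By the Lipschitz property there is a constant integer $d$ such that $|\Sigma(t,t')|\ge C^{-1}$ for $|t-t'|\le1/d$. Because $\omega$ is even and $\eta_{-t}=\overline{\eta_t}$, the integral $\int\eta\overline{\eta'}\omega$ is real. Therefore
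\[
\E\langle\eta,\eta'\rangle_\omega^2=\iint|\Sigma(t,t')|^2\widetilde\omega(t)\widetilde\omega(t')\dd t\dd t'
\ge\frac1C\sum_{j\in\mathbb Z}\Big(\int_{j/d}^{(j+1)/d}\widetilde\omega\Big)^2\ge\frac{[\widetilde\omega]^2}{Cd},
\]
which completes the proof of \eqref{eq:three}.

We now compare $\langle V,V'\rangle_\omega$ with a Gaussian bilinear form, in the spirit of \cite{HLDG}. For iid symmetric real variables $y_j$, Taylor's formula gives
\begin{equation}\label{eq:cos}
\Big|\E\cos\Big(m^{-1/2}\sum_{j\le m}y_j\Big)-e^{-\E y_1^2/2}\Big|\le\frac{\E y_1^4}{6m}.
\end{equation}
Let $\Gamma$ be the covariance operator of $Y_1$, with eigenvalues $\gamma_j$, and let $G$ be an independent centred Gaussian element with covariance $\Gamma$. By \eqref{eq:three},
\[
\E\langle V,Y_{m+1}\rangle_\omega^4\le C+\frac{C(1+W)^2}{m}=o(m),\qquad \E\langle G,Y_1\rangle_\omega^4\le C,\qquad\sum_j\gamma_j^2\ge C^{-1}.
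\]
Apply \eqref{eq:cos} first conditionally on $V$ and then conditionally on $G$. For each fixed $\lambda$,
\begin{align*}
\E\cos(\lambda\langle V,V'\rangle_\omega)&=\E\cos(\lambda\langle V,G\rangle_\omega)+o(1)=\E e^{-\lambda^2\langle G,\Gamma G\rangle_\omega/2}+o(1)\\
&=\prod_j(1+\lambda^2\gamma_j^2)^{-1/2}+o(1)\le(1+\lambda^2/C)^{-1/2}+o(1).
\end{align*}
For a standard normal $N$ and $r>0$ we have $\mathbf 1\{|x|\le r\}\le\sqrt e\,\E\cos(Nx/r)$. By dominated convergence,
\[
\limsup_n\PP(|\langle V,V'\rangle_\omega|\le r)\le\sqrt e\;\E\big(1+N^2/(Cr^2)\big)^{-1/2}.
\]
This bound vanishes as $r\to0$, so the right-hand side of \eqref{eq:dec} tends to zero.

\paragraph{Step 5: proof of \eqref{eq:anti} when $W$ is large.}
By \eqref{eq:W}, the event $\{W>W_n\}$ can occur only for the class $\mathcal T_n^{\rm Dick}$. In the Dickman case $\widehat D^n_0=0$, and the $t$-derivative of $\widehat D^n_t$ at $0$ is $iy$, where
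\[
y=\sqrt n\,\big(\overline{X^2}-\bar X^2-\bar X/2\big).
\]
As $|\widehat D^n_t|^2$ is even, \eqref{eq:deriv} shows that $y=O_\PP(1)$ and that $|\widehat D^n_t|^2=y^2t^2+t^4O_\PP(1)$ uniformly on $[-1,1]$. The second term of \eqref{eq:split} is $W\overline{X^2}+O_\PP(1)$. The last part of Step 3, with $A_j=B_j=\xi_\vartheta(X_j)$, bounds each of the nine parts of $U(X)$ in $L^2$ for fixed $z$. By \eqref{eq:freeze}, $U(X)=o_\PP(n^{1/8})$. Thus
\[
\widehat T^n_\omega(X)-c=c_2y^2+c_1y+c_0+o_\PP(n^{1/8}),\qquad c_2=\int_{-1}^1t^2\omega,\quad c_1=\frac W{\sqrt n},
\]
where $c_0,c_1,c_2$ are functions of $\bar X$ alone. On $\{W>W_n\}$ we have $c_1>n^{1/4}$.

Fix $L\ge1$. If the two non-constant coefficients of a quadratic polynomial have maximal modulus one, then the subset of $[-L,L]$ where its modulus is at most $r\le1$ has length at most $C_L\sqrt r$. Indeed, either the leading coefficient has modulus at least $1/(4L)$, or the derivative has modulus at least $1/2$ on $[-L,L]$. Hence, for each value of $\bar X$ with $W>W_n$, the set of $|y|\le L$ with $|c_2y^2+c_1y+c_0|\le n^{1/8}$ has length at most $C_Ln^{-1/16}$.

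For fixed $\bar X$, the variable $y$ is a translate of the second coordinate of $Z$. Since $Z$ converges in total variation to a non-degenerate Gaussian law, the probability that $W>W_n$ and $y$ falls into this set tends to zero. Letting $L\to\infty$ finishes the proof of \eqref{eq:anti}, and of the theorem. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Let $X_1,\dots,X_n$ be iid from $P\in\mathcal P$, and put $\vartheta=\vartheta(P)$ and $D_t=D_t(P,\vartheta)$. All stochastic orders below are uniform over $\mathcal P$. In particular $\widehat\vartheta-\vartheta=O_\PP(n^{-1/2})$, by the bound on the fourth moment.

\paragraph{Part (a).}
Write $h=h_\theta$, $M=h^{-1-\theta}$, $\omega=\omega^\star_\theta$, and
\[
\sigma=h^{-1/2},\qquad W=\int\omega,\qquad T=T_\omega(P,\vartheta),\qquad\Lambda=nT/\sigma .
\]
For every $\theta>0$ we have $n^{1/2}\le M\le n^{2/3}$. Put $\rho=(1+h^2M^2)^{-1/3}$. Then $\int_n^\infty\omega\le\rho M^2/n$ and $\int_1^M\omega\ge\rho(M-1)/2$. So for large $n$, \eqref{eq:R} holds with $R=n$ for all $\theta$, and the test belongs to $\mathcal T_n(n)$. Moreover
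\begin{equation}\label{eq:om}
[\omega]^2\le\int\omega^2\le C\sigma^2,\qquad W\le Ch^{-2/3}M^{1/3}\le Cn^{1/3}\sigma,\qquad \omega*\omega\le CW\omega .
\end{equation}
The last bound holds because $\omega$ decreases in $|t|$, so that $(\omega*\omega)(t)\le2W\omega(t/2)$.

\emph{The signal.} We have $\int_0^\infty\ell(t)^2(1+ht)^{-2}e^{-t^2/M^2}\omega(t)^{-1}\dd t\le C/h$ and $nh^{2\theta+3/2}=1$. Proposition \ref{prop:smooth} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:signal}
d_K(P,\mathcal F)\le Ch^\theta+C\sqrt{T/h}=Ch^\theta(1+\sqrt\Lambda).
\end{equation}

\emph{The noise.} Let $\Psi$ and $H$ be built from $w=\omega$ and $\vartheta$. As $P$ may have atoms, we bound the second moment of $H$ through the Stein identity itself. For fixed $x$ let
\[
f(y)=\Psi(y-x)^2=\int e^{it(y-x)}(\omega*\omega)(t)\dd t .
\]
By the definition of $D_t$,
\[
\E[X_2f(X_2)]=\E\int_0^\infty f(X_2+y)k_\vartheta(y)\dd y+\int D_te^{-itx}(\omega*\omega)(t)\dd t .
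\]
The first term is at most $\theta\int\Psi^2\le C\sigma^2$ by Plancherel's identity. By \eqref{eq:om}, the second has modulus at most $CW\int|D_t|\omega\le CW^{3/2}\sqrt T\le C\sigma^2\sqrt\Lambda$. Using $2x^2y^2\le x^3y+xy^3$ for $x,y\ge0$ and symmetry,
\[
\E\big[X_1^2X_2^2\Psi(X_1-X_2)^2\big]\le\E\big[X_1^3X_2\Psi(X_1-X_2)^2\big]\le C\sigma^2(1+\sqrt\Lambda).
\]
By Lemma \ref{lem:kernel}(ii) the same bound holds for $\E H(X_1,X_2)^2$. Let $\Delta=n^{-1/2}\sum_j\xi_\vartheta(X_j)$. We apply Lemma \ref{lem:bil} with $A_j=B_j=\xi_\vartheta(X_j)$ to the off-diagonal terms of $\|\Delta\|_\omega^2$, and Lemma \ref{lem:kernel}(ii) to the diagonal terms. This gives
\begin{equation}\label{eq:exp}
\|\Delta\|_\omega^2=W\overline{X^2}+(n-1)T+O_\PP\big(\sigma(1+\Lambda)^{5/8}\big).
\end{equation}

\emph{Estimated parameters.} We have $\E|\Delta(t)|\le\sqrt n|D_t|+C$. So \eqref{eq:plug}, (P1) and Lemma \ref{lem:kernel}(i) yield
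\[
\big|\widehat T^n_\omega-\|\Delta\|_\omega^2\big|\le O_\PP(1)\int\frac{|\Delta(t)|+1}{1+|t|}\,\omega(t)\dd t=O_\PP(\sqrt{nT}+\sigma),
\]
which is absorbed by the error in \eqref{eq:exp}. Next, $|\partial_\theta\log h_\theta|+\sup_t|\partial_\theta\log\omega^\star_\theta(t)|\le C\log n$. Hence $h_{\widehat\theta}/h$ and $\widehat\omega(t)/\omega(t)$ are $1+O_\PP(n^{-1/2}\log n)$, uniformly in $t$. Since $Wn^{-1/2}\log n=o(\sigma)$ by \eqref{eq:om}, we conclude that
\[
h_{\widehat\theta}^{1/2}\Big(\widehat T^n_{\widehat\omega}-\overline{X^2}\int\widehat\omega\Big)=\Lambda\,(1+o_\PP(1))+O_\PP\big((1+\Lambda)^{5/8}\big).
\]
Under $H_0$ we have $\Lambda=0$, so a large $K_1$ controls the level. If $d_K(P,\mathcal F)\ge K_2h^\theta$, then \eqref{eq:signal} gives $\sqrt\Lambda\ge K_2/C-1$, so a large $K_2$ gives power at least $1-\alpha$.

\paragraph{Part (b).}
By \eqref{eq:plug} and (P1), $\|\widehat D^n-\sqrt nD\|_{\omega_\kappa}=O_\PP(1)$. Hence
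\[
\big(\widehat T^n_{\omega_\kappa}\big)^{1/2}=\big(nT_{\omega_\kappa}(P,\vartheta)\big)^{1/2}+O_\PP(1).
\]
The first term on the right vanishes under $H_0$. At the stated separation, Proposition \ref{prop:stab}(a) makes it as large as we wish once $K_2$ is large. \qed

\end{document}
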